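\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Zeroth-order Hessian Estimation at Any Rank:\\ The Exact Error of Trace Norm Recovery}
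\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang and Yu estimate an $n\times n$ Hessian $H$ by minimizing the trace norm subject to $M$ finite differences along random pairs of directions. When $H$ has rank $r$, they prove exact recovery from $\cO(nr^2\log^2 n)$ error-free differences. We determine the error of the same estimator $\wh H$ for Hessians of any rank, and for differences that contain truncation error or noise. For $n\ll M\ll n^2$ we prove matching upper and lower bounds, given by one explicit scalar equation in the singular values of $H$. In particular, with error-free data, the squared Frobenius error of $\wh H$ is at most $(1-6nr/M-o(1))^{-1}$ times that of the best rank-$r$ approximation of $H$, and this factor is optimal. The main tool is a version of Gordon's escape theorem for rank-one measurements. It has the sharp constant, applies to non-convex sets, and allows data that depend nonlinearly on the measurements.
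\end{abstract}

\section{Introduction}

Second-order methods need the Hessian of the objective function. When only function values are available, the Hessian has to be assembled from finite differences, and in dimension $n$ the entrywise approach takes on the order of $n^2$ of them. Far fewer should suffice if most of the curvature lies in a few directions.

\citet{WWY} proved a result of this kind. By their main theorem, trace norm minimization recovers a Hessian of rank $r$, with probability $1-1/n$, from $Cnr^2\log^2 n$ finite differences along random spherical directions. Earlier work on rank-one projections already gives the order $nr$ for this program \citep{CZ}. Exact recovery, however, concerns an idealized problem. A Hessian is rarely of exactly low rank, and a finite difference with a positive step is not a linear function of the Hessian. In this paper we drop both idealizations and compute the error of the estimator, including its leading constant. Exact recovery becomes the case in which the formula returns zero.

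Below we state the problem, review the known guarantees, and describe our results.

\subsection{Hessian Estimation via Trace Norm Minimization}

Fix $f:\R^n\to\R$, a point $\x$ and a step $\delta>0$. For independent $\bu,\bv\sim\mathrm{Unif}(\mathbb S^{n-1})$, one finite difference is
\begin{align}
y=\frac{f(\x+\delta\bu+\delta\bv)-f(\x+\delta\bu-\delta\bv)-f(\x-\delta\bu+\delta\bv)+f(\x-\delta\bu-\delta\bv)}{4\delta^2}. \label{eq:fd}
\end{align}
Given $M$ independent copies $(\bu_i,\bv_i,y_i)$, the estimator $\wh H$ is a solution of
\begin{align}
\min_{X\in\R^{n\times n}}\|X\|_1\quad\text{subject to}\quad \bu_i^\top X\bv_i=y_i,\quad i=1,\dots,M, \label{eq:goal}
\end{align}
where $\|\cdot\|_1$ is the trace norm. \citet{WWY} write the constraints as $\sum_i(\bu_i^\top X\bv_i-y_i)\bu_i\bv_i^\top=0$. The two forms agree whenever (\ref{eq:goal}) is feasible. This is the case for error-free data, and almost surely for any data if $M\le n^2$. We seek an analysis of (\ref{eq:goal}) that meets two requirements.
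\begin{itemize}
\item \textbf{(R1)} It gives the error, from above and from below, for every spectrum.
\item \textbf{(R2)} It applies to the numbers (\ref{eq:fd}) themselves, whose truncation errors depend on the directions.
\end{itemize}

\subsection{Existing Matrix Recovery Guarantees}

\textbf{(M1) Bounds up to constants.} \citet{CZ} show that $Cnr$ Gaussian rank-one projections recover all matrices of rank $r$. After normalization these are the constraints of (\ref{eq:goal}). For a general $H$ with best rank-$r$ approximation $H_r$, they bound the squared Frobenius error by $C\|H-H_r\|_1^2/r$. For related ensembles and estimators see \citet{KRT}, \citet{HL} and \citet{McRae}. Equality-constrained programs tolerate noise because of a quotient property \citep{Woj,CP}, which \citet{KKM} established for Hermitian rank-one measurements. These results do not identify the error.

\textbf{(M2) Exact results for dense Gaussian measurements.} Here much more is known, starting from \citet{Gordon}. The recovery threshold is the statistical dimension of a descent cone, which is about $6nr$ for $r\ll n$, and about $16nr$ measurements suffice for all rank-$r$ matrices at once \citep{OH,CRPW,DGM,ALMT}. Estimation errors are governed by a denoising problem \citep{DMM,TOH}, and a single-index nonlinearity acts like independent noise \citep{TAH}. Our formula is the one this theory suggests. The theory does not apply to (\ref{eq:goal}), since $\bu\bv^\top$ is not a Gaussian matrix.

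\textbf{(M3) Universality.} \citet{OT} extend Gaussian results to measurements with independent entries. \citet{ASH} state a universality theorem for the threshold of exact recovery with separable penalties, and apply it to quadratic measurements of positive semidefinite matrices. Exact errors for rank-one measurements have been obtained with $M$ proportional to $n^2$ \citep{XMZK,ETZK}. This is also the regime of the recent solutions of the ellipsoid fitting conjecture \citep{KS,MW}. \citet{Def} use a Gaussian surrogate to derive error rates for power-law spectra. We know of no published result that meets \textbf{(R1)} for (\ref{eq:goal}) when $M\ll n^2$, even with error-free data.

\subsection{Our Contribution}

We keep the directions, the program and the probability $1-1/n$ of \citet{WWY}.
\begin{itemize}
\item Theorem \ref{thm:main} meets \textbf{(R1)} and \textbf{(R2)}, to any prescribed accuracy, once $M/n$ and $n^2/M$ exceed a constant. Its only assumption on the data is a finite fourth moment.
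\item Corollary \ref{cor:oracle} bounds the error by the Frobenius norm of $H-H_r$, with the optimal factor.
\item Theorem \ref{thm:gordon} is an escape theorem with the sharp constant for rank-one measurements and arbitrary cones. Non-convex cones are needed because the matrices with a large error do not form a convex set. The theorem also shows that one draw of $(16+\eps)nr+\cO_\eps(n)$ pairs of directions recovers every Hessian of rank at most $r$ (Corollary \ref{cor:exact}).
\end{itemize}

\subsection{Prior Arts on Hessian Estimation}

The four-point scheme (\ref{eq:fd}) with random directions was analyzed by \citet{Wang} and \citet{FW}. A Gaussian scheme based on Stein's identity is due to \citet{BG}. These estimators average their samples and make no use of the spectrum. \citet{LPWY} insert (\ref{eq:goal}) into a cubic Newton method. They use the bound $\cO(nr^2\log^2n)$ for spherical directions, obtain $\cO(nr)$ for a Gaussian scheme from \citet{KRT}, and leave the finite-difference error out of their recovery theorems.

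\section{Notations and Conventions}

For a matrix $A$ with singular values $s_1(A)\ge s_2(A)\ge\cdots$ we write
\begin{itemize}
\item $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for its operator, Frobenius and trace norms;
\item $A_r$ for a best rank-$r$ approximation, where $A$ is the matrix to be estimated.
\end{itemize}
For vectors, $\|\cdot\|$ is the Euclidean norm. We put $x_+=\max(x,0)$. A \emph{cone} is a closed set that is stable under multiplication by nonnegative scalars; it need not be convex. Unless stated otherwise, $C$, $c$ and the constants in $\cO(\cdot)$ are absolute. The symbol $o_P(1)$ denotes a term that tends to zero in probability. We freely use Gaussian and spherical concentration, the Hanson--Wright inequality, net arguments and norm bounds for Gaussian matrices \citep{Ver}, as well as the quarter-circle law.

\section{Main Results}

Let $\bu,\bv\sim\mathrm{Unif}(\mathbb S^{n-1})$ be independent. Let $y$ be \emph{any} random variable on the same probability space with $\E y^4<\infty$. For instance, $y$ may be (\ref{eq:fd}), with or without noise in the function values. Define
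\begin{align*}
H:=n^2\,\E[y\,\bu\bv^\top],\qquad e:=y-\bu^\top H\bv,\qquad \nu:=n(\E e^2)^{1/2},\qquad \nu_4:=n(\E e^4)^{1/4},
\end{align*}
and $\cL(X):=n^2\,\E(y-\bu^\top X\bv)^2$. We first relate these quantities to the Hessian.

\begin{proposition}\label{prop:fd}
We have $\E[e\,\bu\bv^\top]=0$ and $\cL(X)=\|X-H\|_2^2+\nu^2$. If $y=\bu^\top\nabla^2f(\x)\bv$, then $H=\nabla^2f(\x)$ and $\nu=\nu_4=0$. If $y$ is given by (\ref{eq:fd}) and $\nabla^2 f$ is $L$-Lipschitz in operator norm, then
\begin{align*}
\cL(\nabla^2f(\x))^{1/2}+\nu_4\le CL\delta\sqrt n .
\end{align*}
\end{proposition}

\begin{proof}
The first two statements follow from $n^2\E[(\bu^\top X\bv)\bu\bv^\top]=X$. For the third, let $e_0=y-\bu^\top\nabla^2f(\x)\bv$. The gradient of (\ref{eq:fd}) in $\bu$ is $\frac14\sum_\pm\int_{-1}^1\nabla^2f(\x\pm\delta\bu+s\delta\bv)\bv\,ds$. Thus $e_0$ is $2L\delta$-Lipschitz in $\bu$ on the unit ball. It is also odd in $\bu$, so spherical concentration gives $n(\E e_0^4)^{1/4}\le CL\delta\sqrt n$. This bounds $\cL(\nabla^2f(\x))^{1/2}$, and hence $\|H-\nabla^2f(\x)\|_2$. Finally, $e=e_0-\bu^\top(H-\nabla^2f(\x))\bv$ and $n^4\E(\bu^\top X\bv)^4\le9\|X\|_2^4$.
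\end{proof}

Write $s_j=s_j(H)$. For $\sigma>0$ and $m>0$ put
\begin{align}
\ell(x):=\begin{cases}x^2,&0\le x\le1,\\ 6-\frac8x+\frac3{x^2},&x>1,\end{cases}
\qquad
\cN(\sigma):=\frac{\nu^2}{\sigma^2}+\sum_{j=1}^n\ell\Big(\frac{s_j}{\sigma}\Big), \label{eq:N}
\end{align}
and $\sigma_m:=\inf\{\sigma>0:\cN(\sigma)\le m\}$. The function $\ell$ is the limiting loss of singular value soft thresholding at the edge of the noise spectrum \citep{GD}. It is increasing, $\ell(x)/x^2$ is nonincreasing, and $\min(1,x^2)\le\ell(x)\le\min(6,x^2)$. Our main theorem says that the squared error is $k\sigma^2-\nu^2$, where $k=M/n$ and $\sigma$ solves $\cN(\sigma)=k$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac12]$ there is a constant $C_\eps$, depending only on $\eps$, with the following property. Let $C_\eps n\le M\le n^2/C_\eps$ and $k:=M/n$. Then with probability at least $1-\frac1n$, every solution $\wh H$ of (\ref{eq:goal}) satisfies
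\begin{align*}
k\,\sigma_{(1+\eps)k}^2-\eps\nu_4^2\;\le\;\|\wh H-H\|_2^2+\nu^2\;\le\;k\,\sigma_{(1-\eps)k}^2+\eps\nu_4^2 .
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:oracle}
On the event of Theorem \ref{thm:main}, for every $r\ge0$ with $6nr<(1-\eps)M$,
\begin{align}
\|\wh H-H\|_2^2+\nu^2\le\frac{\|H-H_r\|_2^2+\nu^2}{1-\eps-6nr/M}+\eps\nu_4^2 . \label{eq:oracle}
\end{align}
If $y$ is given by (\ref{eq:fd}), $\nabla^2f$ is $L$-Lipschitz and $A=\nabla^2f(\x)$, then for the same $r$,
\begin{align*}
\|\wh H-A\|_2\le\frac{\|A-A_r\|_2+CL\delta\sqrt n}{\sqrt{1-\eps-6nr/M}} .
\end{align*}
\end{corollary}

The factor in (\ref{eq:oracle}) is optimal. Take error-free data, let $r$ singular values of $H$ tend to infinity, and let the others equal $1$. The lower bound of Theorem \ref{thm:main} then tends to $\|H-H_r\|_2^2/(1+\eps-6nr/M)$.

For a Hessian of full rank, take error-free data and $s_j=j^{-\alpha}$ with a fixed $\alpha>\frac12$. Comparing the sum in (\ref{eq:N}) with an integral gives, for $n\ll M\ll n^2$,
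\begin{align*}
\|\wh H-H\|_2^2=(1+o_P(1))\Big(6-\frac8{\alpha+1}+\frac3{2\alpha+1}+\frac1{2\alpha-1}\Big)^{2\alpha}\Big(\frac Mn\Big)^{1-2\alpha}.
\end{align*}
When $\alpha<1$, the bound of \citet{CZ} exceeds this by a factor of order $(n^2/M)^{2-2\alpha}$.

For exact recovery no upper limit on $M$ is needed. The first part of the next statement contains Theorem 1 of \citet{WWY}.

\begin{corollary}\label{cor:exact}
For every $\eps>0$ there is $C_\eps$ such that the following holds for error-free data $y_i=\bu_i^\top H\bv_i$. If $H$ has rank $r$ and $M\ge(6+\eps)nr+C_\eps n$, then $H$ is the unique solution of (\ref{eq:goal}) with probability at least $1-\exp(-M/C_\eps)$. If $M\ge(16+\eps)nr+C_\eps n$, then with the same probability this holds simultaneously for all $H$ of rank at most $r$.
\end{corollary}

We now prove these results.

\subsection{Preparations}

Let $\mathbb V=\R^{n\times n}\times\R$, with Euclidean norm $\|\cdot\|_2$. Let $G=(G_1,G_0)$ be a standard Gaussian element of $\mathbb V$, independent of the data. A \emph{measurement} is a random element $a=(\p\q^\top,\zeta)$ of $\mathbb V$, where $\p,\q\sim N(0,I_n)$ are independent and
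\begin{align}
\E\zeta^2\le1,\qquad\E\zeta^4\le\kappa,\qquad\E[\zeta\,\p\q^\top]=0. \label{eq:label}
\end{align}
Apart from (\ref{eq:label}), the dependence of $\zeta$ on $(\p,\q)$ is arbitrary. For $z\in\mathbb V$ we have $\E\ip az^2\le\|z\|_2^2$ and $\E\ip az^4\le\kappa'\|z\|_2^4$, where $\kappa'=8(9+\kappa)$.

For a cone $K\subset\mathbb V$ and a quadratic form $Q\ge\|\cdot\|_2^2$, define
\begin{gather*}
h(Y)=\max\{\ip Yz:z\in K,\ Q(z)\le1\},\qquad D=\E h(G)^2,\\
F(Y)=\max_{z\in K}\Big\{\ip Yz-\tfrac12Q(z)\Big\}=\tfrac12h(Y)^2 .
\end{gather*}
The function $h$ is nonnegative, sublinear and $1$-Lipschitz. Let $Z(Y)$ be a measurable choice of maximizer in $F(Y)$. It is a subgradient of the convex function $F$, and for all $Y,Y'$,
\begin{align}
\ip Y{Z(Y)}=Q(Z(Y))=h(Y)^2,\qquad\ip{Y'}{Z(Y)}\le h(Y)h(Y'). \label{eq:Z}
\end{align}
When $Q=\|\cdot\|_2^2$ we write $h_K$ and $D(K)$. For convex $K$, the number $D(K)$ is the statistical dimension.

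\begin{theorem}\label{thm:gordon}
For $\eps\in(0,1)$ and $\kappa\ge0$ there is $C=C(\eps,\kappa)$ with the following property. Let $a_1,\dots,a_M$ be independent copies of $a$, where $M\ge Cn$, and let $K\subset\mathbb V$ be a cone.
\begin{enumerate}
\item[(i)] Suppose that $D(K)\le(1-\eps)M$, and that $\E\ip az^2\ge(1-\eps/8)\|z\|_2^2$ on $K$. Then with probability at least $1-\exp(-M/C)$, no nonzero $z\in K$ is orthogonal to all the $a_i$.
\item[(ii)] Suppose that $K$ is convex and $D(K)\ge(1+\eps)M$. Then with probability at least $1-C/M$, some $z\in K$ satisfies $\sum_i\ip{a_i}z^2<\eps M\|z\|_2^2$.
\end{enumerate}
\end{theorem}

We will use two published results. The first is the small-ball inequality of \citet{KM}.

\begin{theorem}[{\citealp[Proposition 5.1]{Tropp}}]\label{thm:sb}
Let $a_1,\dots,a_m$ be independent copies of a random vector $a$, let $S$ be a set, and let $\xi,t>0$. Put $\pi_0=\inf_{z\in S}\Pr(|\ip az|\ge2\xi)$ and $w=\E\sup_{z\in S}\ip z{m^{-1/2}\sum_i\epsilon_ia_i}$, where the $\epsilon_i$ are independent random signs. With probability at least $1-\exp(-t^2/2)$,
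\begin{align*}
\inf_{z\in S}\Big(\sum_i\ip{a_i}z^2\Big)^{1/2}\ge\xi\pi_0\sqrt m-2w-\xi t .
\end{align*}
\end{theorem}

The second is a special case of a restricted isometry theorem for matrices with independent columns.

\begin{theorem}[\citealp{ALPT}]\label{thm:alpt}
Let $X_1,\dots,X_M$ be independent centered random vectors in $\R^N$ of norm $\sqrt N$, whose marginals in all unit directions have subexponential norm at most $b$. There is $c=c(b)>0$ such that, if $M\le cN$, then with probability at least $1-c^{-1}\exp(-c\sqrt M)$ we have $\|\sum_i\lambda_iX_i\|\ge\frac12\sqrt N\|\lambda\|$ for all $\lambda\in\R^M$.
\end{theorem}

\subsection{The High Level Roadmap}

Dividing $y$ by $\sigma$ divides $H$, $\wh H$, $\nu$ and $\nu_4$ by $\sigma$, and turns $\cN(\sigma)$ into $\cN(1)$. It is therefore enough to compare $\cL(\wh H)$ with $k$. Put $\theta:=\sqrt{\cN(1)/k}$ and assume
\begin{align}
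\eps\nu_4^2\le k,\qquad\text{and either}\quad\theta^2\le1-\eps\quad\text{or}\quad\theta^2=1+\eps. \label{eq:normal}
\end{align}
Then $(1-\theta)^2\ge g:=\eps^2/9$. Define
\begin{align*}
R_0:=\sum_{s_j>1}\Big(s_j+\frac1{s_j}-2\Big),\qquad d_0:=2\sum_{s_j>1}\Big(1-\frac1{s_j}\Big)^2,\qquad R:=R_0+\frac{\theta k-d_0}2 .
\end{align*}
Since $2(1-1/x)^2\le\ell(x)/3$ for $x\ge1$, we have $0\le d_0\le\theta^2k/3\le\theta k$. The matrices of small trace norm whose error lies on the wrong side of $k$ form the compact set
\begin{align*}
\cB:=\big\{X:\ \|X\|_1\le R+gk/10,\ \ (1-\theta)(\cL(X)-k)\ge0\big\}.
\end{align*}
Under (\ref{eq:normal}), and for $M$ as in Theorem \ref{thm:main}, we will prove two statements.
\begin{itemize}
\item \textbf{(A1):} With probability at least $1-\frac1{4n}$, some $X$ with $\|X\|_1\le R+gk/10$ is feasible for (\ref{eq:goal}).
\item \textbf{(A2):} With probability at least $1-\frac1{4n}$, no $X\in\cB$ is feasible for (\ref{eq:goal}).
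\end{itemize}
This division follows the analysis of Gaussian designs by \citet{TOH} and \citet{KZSS}.

\begin{proof}[Proof of Theorem \ref{thm:main} from \textbf{(A1)} and \textbf{(A2)}]
With probability at least $1-\frac1{2n}$, every solution satisfies $\cL(\wh H)<k$ if $\theta<1$, and $\cL(\wh H)>k$ if $\theta>1$. For the upper bound, apply this to $y/\sigma$ for any $\sigma$ with $k\sigma^2>k\sigma_{(1-\eps)k}^2+\eps\nu_4^2$. Then let $\sigma$ decrease to its infimum; the events involved are nested. The lower bound is trivial unless $k\sigma_{(1+\eps)k}^2>\eps\nu_4^2$. In that case $\sigma=\sigma_{(1+\eps)k}$ is positive and $\cN(\sigma)=(1+\eps)k$, so $y/\sigma$ satisfies (\ref{eq:normal}).
\end{proof}

Section \ref{sec:compare} proves Theorem \ref{thm:gordon} by showing that each measurement lowers $D$ by about one. Section \ref{sec:gauss} estimates $D$ for the two cones behind \textbf{(A1)} and \textbf{(A2)}.

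\subsection{The Comparison Arguments}\label{sec:compare}

We need three auxiliary facts, which are proved in the Appendix. The first is a form of the comparison between Haar and Gaussian matrices of \citet{MP}.

\begin{lemma}\label{lem:contract}
Let $W$ be a random $n\times n$ matrix such that $OW$ has the law of $W$ for every orthogonal $O$. Then $\E h(W,0)\le\sqrt{3D/n}\;\E\|W\|$.
\end{lemma}

The second concerns the conditional law of $(\p,\q)$ given $G_1+t\p\q^\top=Y_1$.

\begin{lemma}\label{lem:post}
Fix a matrix $Y_1$ and $t\in\R$ with $\gamma:=t^2(n+\|Y_1\|^2)\le\frac16$. Let $(\p,\q)$ have density proportional to $\exp(-\frac12\|\p\|^2-\frac12\|\q\|^2-\frac12\|Y_1-t\p\q^\top\|_2^2)$. Then $\|\E\p\p^\top-I\|\le2\gamma$, and $\mathrm{Var}(\p^\top B\p)\le16\|B\|_2^2$ for every matrix $B$. The same bounds hold for $\q$.
\end{lemma}

The third lets us handle $\zeta$ without any regularity assumption.

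\begin{lemma}\label{lem:hermite}
Let $\xi,\w\sim N(0,I_n)$ be independent, let $\chi:\R^n\to\mathbb C$ be measurable with $|\chi|\le1$, and let $|\alpha|<\pi/2$. Then
\begin{align*}
\E_\w\sup_{b\in\R^n}\frac{\big|\E_\xi\big[\big(\chi(\xi\cos\alpha+\w\sin\alpha)-\chi(\xi)\big)\exp(i\ip b\xi)\big]\big|^2}{1+\|b\|^2}\le2\tan^2\alpha .
\end{align*}
\end{lemma}

The key step describes the slope of $F$ along the line $G+\R a$. Let
\begin{align*}
\psi(s):=\ip a{Z(G+sa/\sqrt D)}/\sqrt D .
\end{align*}
This is a subgradient of the convex function $s\mapsto F(G+sa/\sqrt D)$, so it is nondecreasing in $s$.

\begin{lemma}\label{lem:slope}
Consider any sequence of dimensions, measurement laws and pairs $(K,Q)$ with $D/n\to\infty$. Fix $s\in\R$. Let $Y=G+sa/\sqrt D$ and $z=Z(Y)/\sqrt D$, and let $a'$ be a copy of $a$ independent of $(G,a)$. Then $h(Y)/\sqrt D\to1$ in probability, and for every bounded Lipschitz function $\phi$,
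\begin{align*}
\E\phi(\psi(s))-\E\phi(s+\ip{a'}z)\to0 .
\end{align*}
\end{lemma}

\begin{proof}
Put $t=s/\sqrt D$, so that $t^2n\to0$. Also $n\to\infty$, because $D\le n^2+1$. Since $\mathrm{Var}\,h(G)\le1$ and $\|ta\|_2=o_P(\sqrt D)$, we have $h(Y)/\sqrt D\to1$ in probability.

\textbf{Reductions.} Write $Y=(Y_1,Y_0)$ with $Y_1=G_1+t\p\q^\top$ and $Y_0=G_0+t\zeta$. Replacing $Y_0$ by $G_0$ changes the law of $(a,a',Y)$ by at most $|t|\,\E|\zeta|=o(1)$ in total variation. We make this replacement. The law of $(\p,\q)$ given $Y$ is then the one in Lemma \ref{lem:post}.

The event $\mathcal E=\{h(Y)\le2\sqrt D,\ \|Y_1\|\le3\sqrt n\}$ has probability $1-o(1)$, so we may set $z=0$ outside $\mathcal E$. Now $z=(X,x_0)$ is a function of $Y$ with $\|z\|_2\le2$. On $\mathcal E$, Lemma \ref{lem:post} applies with $\gamma\le10t^2n\to0$. In particular $\E\|X^\top\p\|^2\le8$.

\textbf{The drift.} We claim that
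\begin{align}
t\,\p^\top XY_1^\top\p=s+o_P(1). \label{eq:drift}
\end{align}
By Lemma \ref{lem:post}, the variance of the left side given $Y$ is at most $16t^2\|XY_1^\top\|_2^2\le Ct^2n$. Its mean given $Y$ is $t\ip X{Y_1}+t\ip XW$, where
\begin{align*}
W=\big(\E[\p\p^\top\mid Y_1]-I\big)Y_1\,\mathbf 1\{\|Y_1\|\le3\sqrt n\}.
\end{align*}
On $\mathcal E$, (\ref{eq:Z}) gives $t\ip X{Y_1}=s\,h(Y)^2/D-tx_0G_0=s+o_P(1)$. It also gives $|\ip XW|\le2h(W,0)+2h(-W,0)$. The law of $Y_1$ is invariant under $Y_1\mapsto OY_1$, and this map sends $W$ to $OW$. Moreover $\|W\|\le60t^2n^{3/2}$. Lemma \ref{lem:contract} therefore yields $\E|t\ip XW|\le C|s|t^2n\to0$. This proves (\ref{eq:drift}).

\textbf{A rotation.} Let $\tan\alpha=t\|\p\|$ and $\w_0=G_1^\top\p/\|\p\|$, and put
\begin{align*}
\w=\w_0\cos\alpha+\q\sin\alpha=\frac{\cos\alpha}{\|\p\|}\,Y_1^\top\p,\qquad\wt\q=\q\cos\alpha-\w_0\sin\alpha .
\end{align*}
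Given $\p$, these are independent standard Gaussian vectors. They are also independent of $G_0$ and of $(I-\p\p^\top/\|\p\|^2)G_1$. Hence $\wt\q$ is independent of $(\p,Y)$, and
\begin{align*}
\q=\wt\q\cos\alpha+\w\sin\alpha=\wt\q\cos\alpha+t\cos^2\!\alpha\;Y_1^\top\p .
\end{align*}
As $\alpha=o_P(1)$, (\ref{eq:drift}) gives
\begin{align}
\ip az=s+\p^\top X\wt\q+x_0\zeta+o_P(1). \label{eq:split}
\end{align}

\textbf{Decoupling.} Fix real numbers $\lambda_1,\lambda_2,\lambda_3$, and let $\chi(\p,\q)=\E[\exp(i\lambda_3\zeta)\mid\p,\q]$. The characteristic function of the triple $(\p^\top X\wt\q,x_0,\zeta)$ equals
\begin{align*}
\E\big[\chi(\p,\wt\q\cos\alpha+\w\sin\alpha)\exp(i\lambda_1\p^\top X\wt\q+i\lambda_2x_0)\big].
\end{align*}
Condition on $\p$ and apply Lemma \ref{lem:hermite} with $\xi=\wt\q$ and $b=\lambda_1X^\top\p$. The supremum in that lemma allows $b$ to depend on $Y$. By the Cauchy--Schwarz inequality, replacing the second argument of $\chi$ by $\wt\q$ costs at most $(2t^2n)^{1/2}(1+8\lambda_1^2)^{1/2}=o(1)$. Write $a'=(\p'\q'^\top,\zeta')$. Since $\wt\q$ is independent of $(\p,Y)$, we are left with
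\begin{align*}
\E\big[\chi(\p,\q')\exp(i\lambda_1\p^\top X\q'+i\lambda_2x_0)\big].
\end{align*}
Now perform the rotation with the roles of $\p$ and $\q$ exchanged. It gives $\p=\wt\p\cos\alpha'+\w'\sin\alpha'$, where $\tan\alpha'=t\|\q\|$, $\w'\sin\alpha'=t\cos^2\!\alpha'\,Y_1\q$, and $\wt\p$ is independent of $(\q,\q',Y)$. Lemma \ref{lem:post} gives $\E\|tX^\top Y_1\q\|^2\le Ct^2n$, so $\p^\top X\q'=\wt\p^\top X\q'+o_P(1)$. Apply Lemma \ref{lem:hermite} again, conditionally on $(\q,\q')$, with $\xi=\wt\p$ and $b=\lambda_1X\q'$. Up to $o(1)$ we arrive at
\begin{align*}
\E\big[\chi(\p',\q')\exp(i\lambda_1\p'^\top X\q'+i\lambda_2x_0)\big],
\end{align*}
which is the characteristic function of $(\p'^\top X\q',x_0,\zeta')$.

Both triples have bounded second moments. Hence every subsequence has a further subsequence along which they converge to the same law. Together with (\ref{eq:split}), this proves the lemma.
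\end{proof}

Lemma \ref{lem:slope} gives the law of $\psi(s)$ for one $s$ at a time. This is enough, because the drop of a convex function to its infimum is an integral of its slope:
\begin{align}
2F(G)-2\inf_tF(G+ta)=2\int_\R\big(-\psi(s)\,\mathrm{sign}\,s\big)_+\,ds. \label{eq:drop}
\end{align}
For $T\ge1$ let $\phi_s(x)=\min\{T,(-x\,\mathrm{sign}\,s)_+\}$, and truncate (\ref{eq:drop}) to
\begin{align*}
J:=2\int_{-T}^T\phi_s(\psi(s))\,ds\in[0,4T^2].
\end{align*}
For every real $x$,
\begin{align}
x^2\,\mathbf 1\{|x|\le T\}\le2\int_{-T}^T\phi_s(s+x)\,ds\le x^2. \label{eq:square}
\end{align}
Lemma \ref{lem:slope} holds along every sequence, and the integrand in $J$ is bounded. So for fixed $T$, the terms $o(1)$ in the next two proofs tend to zero as $D/n\to\infty$, uniformly in all other data.

\begin{proof}[Proof of Theorem \ref{thm:gordon}(i)]
Choose $T$ and then $\eta>0$ so that $\kappa'/T^2+4T\eta\le\eps/16$. The laws on $\R$ with second moment at most $1$ form a totally bounded set in the Wasserstein-$1$ metric. Hence $K$ is a union of at most $N(\eta)$ cones, in each of which the laws of $\ip az$, for unit vectors $z$, lie within distance $\eta$ of one another. By a union bound we may assume that $K$ is one such cone. Let $\xi$ have one of these laws.

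Let $K_j=K\cap a_1^\perp\cap\dots\cap a_j^\perp$ and $D_j=D(K_j)$, and let $F_j$ be the corresponding function with $Q=\|\cdot\|_2^2$. Condition on $a_1,\dots,a_j$ and write $a=a_{j+1}$. Clearly $F_{j+1}(G)\le F_j(G+ta)$ for all $t$. So (\ref{eq:drop}) gives $D_j-D_{j+1}\ge\E_GJ$.

In Lemma \ref{lem:slope} we now have $z\in K$ and $\|z\|_2=h(Y)/\sqrt{D_j}=1+o_P(1)$. Therefore, by (\ref{eq:square}),
\begin{align*}
\E J\ge2\int_{-T}^T\E\phi_s(s+\xi)\,ds-4T\eta-o(1)\ge1-\frac\eps8-\frac{\kappa'}{T^2}-4T\eta-o(1).
\end{align*}
Thus there is $C_0=C_0(\eps,\kappa)$ such that $\E J\ge1-\eps/4$ whenever $D_j\ge C_0n$.

Let $L_{j+1}=\E_GJ$ if $D_j\ge C_0n$, and $L_{j+1}=1$ otherwise. Put $m=\lceil(1-\eps/2)M\rceil$. The variables $L_1,\dots,L_m$ lie in $[0,4T^2]$, and their conditional means sum to at least $(1-3\eps/4)M$. If $D_m\ge C_0n$, their sum is at most $D_0\le(1-\eps)M$. By Azuma's inequality, this has probability at most $\exp(-c\eps^2M/T^4)$.

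Suppose that $D_m<C_0n$. Apply Theorem \ref{thm:sb} to the unit vectors of $K_m$ and the remaining $m'\ge\eps M/3\ge n$ measurements. By the Paley--Zygmund inequality, $\Pr(|\ip az|\ge\frac12)\ge1/(16\kappa')$ for these vectors. The matrix $m'^{-1/2}\sum_i\epsilon_i\p_i\q_i^\top$ satisfies the hypothesis of Lemma \ref{lem:contract}, and its expected operator norm is at most $4\sqrt n$. The last coordinate contributes at most $1$ to $w$. Hence $w\le4\sqrt{3C_0n}+1$. Use the parameters $\xi=\frac14$ and $t=\sqrt{m'}/(32\kappa')$ in Theorem \ref{thm:sb}. The resulting lower bound is positive once $M/n$ is large, and it fails with probability at most $\exp(-c\eps M/\kappa'^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gordon}(ii)]
In this proof $C$ may depend on $\kappa$. Let $\mu=\eps^2/5$. We keep $K$ fixed and put the measurements into the quadratic form,
\begin{align*}
Q_j(z)=\|z\|_2^2+\frac1{\mu M}\sum_{i\le j}\ip{a_i}z^2 .
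\end{align*}
Let $F_j,Z_j,D_j$ correspond to $(K,Q_j)$. The sequence $D_j$ is nonincreasing and starts at $D_0=D(K)$. Condition on $a_1,\dots,a_j$ and write $a=a_{j+1}$. As $K$ is convex, $Z_j$ is $1$-Lipschitz, and the minimax theorem gives
\begin{align}
F_{j+1}(G)=\min_t\big\{F_j(G+ta)+\tfrac12\mu Mt^2\big\}. \label{eq:infconv}
\end{align}
We have $\E\psi(0)^2\le1$, and $\E\psi(0)^4\le\kappa'\,\E h(G)^4/D_j^2\le C$ when $D_j\ge1$. By the Lipschitz property, the vector $z$ of Lemma \ref{lem:slope} is within $o_P(1)$ of $Z_j(G)/\sqrt{D_j}$. So the lemma gives $\E\phi(\psi(s))=\E\phi(s+\psi(0))+o(1)$. It follows that $\E J\le1+o(1)$, and that the event
\begin{align*}
\mathcal G=\{|\psi(0)|\le T,\ \psi(-T)\le0\le\psi(T)\}
\end{align*}
has probability at least $1-C/T^2-o(1)$.

On $\mathcal G$, the right side of (\ref{eq:drop}) equals $J$, so $2F_j(G)-2F_{j+1}(G)\le J$. In all cases, (\ref{eq:infconv}) and the subgradient inequality at $t=0$ give $2F_j(G)-2F_{j+1}(G)\le D_0\psi(0)^2/(\mu M)$. Taking expectations over $G$ and $a$, we obtain
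\begin{align*}
\E(D_j-D_{j+1})\le1+o(1)+\frac{CD_0}{\mu M}\Big(\frac1T+o(1)\Big),\qquad\E(D_j-D_{j+1})^2\le\frac{CD_0^2}{\mu^2M^2}.
\end{align*}
Choose $T$ large, and then $M/n$ large. Then the first bound is at most $1+\eps D_0/(8M)$ as long as $D_j\ge\eps D_0/4$.

Stop the sequence when it first falls below $\eps D_0/4$. If this happens by time $M$, the total decrease exceeds $(1-\eps/4)D_0\ge M+\eps D_0/4$. It then exceeds the sum of its conditional means by at least $\eps D_0/8$. By Chebyshev's inequality for martingales, this has probability at most $C/(\eps^2\mu^2M)$.

Otherwise $D_M\ge\eps D_0/4$. Let $Z=Z_M(G)$. By (\ref{eq:Z}), $D_M=\E_G\ip GZ\le\E_G[h_K(G)\|Z\|_2]$, so $D_M^2\le D_0\E_G\|Z\|_2^2$. Therefore
\begin{align*}
\E_G\sum_i\ip{a_i}Z^2\le\mu M\,\E_GQ_M(Z)=\mu MD_M\le\frac{4\mu}\eps M\,\E_G\|Z\|_2^2<\eps M\,\E_G\|Z\|_2^2 .
\end{align*}
Some realization of $Z$ has the required property.
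\end{proof}

\subsection{The Gaussian Computation}\label{sec:gauss}

In this subsection, $o(\cdot)$ refers to the limit $k\to\infty$, $k/n\to0$, with $\eta\in(0,\frac12)$ fixed, uniformly over all $H,\nu$ with $\cN(1)\le2k$. We work in the singular bases of $H$, so that $H=\mathrm{diag}(s_j)$. Let $r_0$ be the number of $s_j>\eta^2/8$. Then $r_0\le128k/\eta^4=o(\sqrt M)$. Let $W$ be the matrix $G_1/\sqrt n$ with its leading $r_0\times r_0$ block set to zero, and let $\tau=2+\eta^2$.

The next lemma extends the fixed-rank computations of \citet{BN} and \citet{GD} to arbitrary $H$.

\begin{lemma}\label{lem:spike}
Let $X_0$ maximize $\ip W{X-H}-\frac12\cL(X)-\tau\|X\|_1$. With probability $1-o(1)$,
\begin{align*}
\cL(X_0)=\cN(1)+\cO(\eta k),\quad\|X_0\|_1=R_0+\cO(\eta k),\quad\ip W{X_0-H}=d_0+\cO(\eta k).
\end{align*}
\end{lemma}

\begin{proof}
\textbf{The outliers.} Let $\varphi(x)=x+1/x$ for $x\ge1$, and $\varphi(x)=2$ for $x\le1$. Fix $t\in\{1,1\pm\eta\}$. We show that with probability $1-o(1)$, uniformly in $j\le r_0$,
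\begin{align}
\big(s_j(tH+W)-\tau\big)_+=\big(\varphi(ts_j)-\tau\big)_++\frac{o(1)}{\max(1,s_j)}, \label{eq:outlier}
\end{align}
and that both positive parts vanish for $j>r_0$.

The symmetric dilation $\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$ of a square matrix $A$ has eigenvalues $\pm s_j(A)$. After reordering coordinates, the dilation of $tH+W$ is $\left[\begin{smallmatrix}t\Lambda&B^\top\\B&S\end{smallmatrix}\right]$. Here $\Lambda$ has eigenvalues $\pm s_1,\dots,\pm s_{r_0}$, and $S$ is the dilation of the trailing block of $tH+W$. The matrix $B$ acts by $B(\xi_1,\xi_2)=(W_{21}\xi_2,W_{12}^\top\xi_1)$, where $W_{12},W_{21}$ are the off-diagonal blocks of $W$. It is independent of $S$.

With probability $1-o(1)$ we have $\|S\|\le2+\eta^2/2$ and $\|B\|\le2$. The trailing block of $H$ has squared Frobenius norm at most $2k=o(n)$. So the spectral distribution of $S$ tends to the semicircle law on $[-2,2]$, whose moments we call $c_l$. For a unit vector $\xi$, the mean of $\xi^\top B^\top S^lB\xi$ given $S$ is $\frac1{2n}\tr S^l=c_l+o_P(1)$. By the Hanson--Wright inequality, a deviation of fixed size has probability exponentially small in $n$. A union bound over a net of $9^{2r_0}$ points gives $\|B^\top S^lB-c_lI\|=o_P(1)$ for each $l$.

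Let $m(\lambda)=\sum_lc_l\lambda^{-l-1}=(\lambda-\sqrt{\lambda^2-4})/2$. Summing the Neumann series, we find $\rho=o(1)$, $\rho>0$, such that with probability $1-o(1)$,
\begin{align*}
\|B^\top(\lambda-S)^{-1}B-m(\lambda)I\|\le\rho/\lambda\qquad\text{for all }\lambda\ge\tau .
\end{align*}
For $\lambda\ge\tau$, the number of singular values of $tH+W$ above $\lambda$ equals the number of positive eigenvalues of the Schur complement $t\Lambda-\lambda+B^\top(\lambda-S)^{-1}B$. The function $\lambda-m(\lambda)$ is the inverse of $\varphi$ on $[1,\infty)$; it is at least $1$, and so is its derivative. By Weyl's inequality this number is at most $r_0$. It is at least $j$ if $ts_j>\lambda-m(\lambda)+\rho/\lambda$, and less than $j$ if $ts_j\le\lambda-m(\lambda)-\rho/\lambda$. With $\bar\lambda=\max(\varphi(ts_j),\tau)$, it follows that $\max(s_j(tH+W),\tau)$ is within $2\rho/\bar\lambda$ of $\bar\lambda$. This is (\ref{eq:outlier}).

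\textbf{The value function.} Soft thresholding of singular values gives
\begin{align*}
V(t)&:=\max_X\Big\{\ip W{X-H}-\frac t2\cL(X)-\tau\|X\|_1\Big\}\\
&=\frac1{2t}\sum_j\big(s_j(tH+W)-\tau\big)_+^2-\frac t2\big(\|H\|_2^2+\nu^2\big)-\ip WH ,
\end{align*}
and $\|X_0\|_1=\sum_j(s_j(H+W)-\tau)_+$. The variance of $\ip WH$ is at most $2k/n$. At most $8k$ of the $s_j$ exceed $\frac12$. Also $(\varphi(ts)-2)/t=\varphi(s)-2+\cO(1)$, and both $\varphi(ts)-2$ and $\varphi(s)-2$ vanish for $s\le\frac12$. Hence (\ref{eq:outlier}) gives
\begin{align}
\|X_0\|_1=R_0+\cO(\eta^2k),\qquad V(t)=\Omega(t)-\eta^2R_0+\cO(\eta^2k), \label{eq:V}
\end{align}
where
\begin{align*}
\Omega(t)=\frac1t\sum_j\omega(ts_j)-\frac{t\nu^2}2,\qquad\omega(x)=\frac{(\varphi(x)-2)^2-x^2}2 .
\end{align*}
One checks that $\omega(x)-x\omega'(x)=\ell(x)/2$. Therefore
\begin{align*}
-2\Omega'(t)=\nu^2+t^{-2}\sum_j\ell(ts_j)=\cN(1)+\cO(\eta k)\qquad\text{for }|t-1|\le\eta,
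\end{align*}
by the monotonicity of $\ell(x)$ and of $\ell(x)/x^2$. Now use $V(t)\ge V(1)-\frac12(t-1)\cL(X_0)$ at $t=1\pm\eta$. Together with (\ref{eq:V}), this gives $\cL(X_0)=\cN(1)+\cO(\eta k)$. Finally,
\begin{align*}
\ip W{X_0-H}=V(1)+\tfrac12\cL(X_0)+\tau\|X_0\|_1=\Omega(1)+\tfrac12\cN(1)+2R_0+\cO(\eta k).
\end{align*}
The main term equals $d_0$, because $\omega(x)+\frac12\ell(x)+2(\varphi(x)-2)$ is $2(1-1/x)^2$ for $x>1$ and zero otherwise.
\end{proof}

We can now prove \textbf{(A1)} and \textbf{(A2)}, which completes the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of \textbf{(A1)} and \textbf{(A2)}]
Assume (\ref{eq:normal}), and fix $\eta=cg^3$ with a small absolute constant $c$. Multiply $\bu$ and $\bv$ by independent radii to obtain standard Gaussian vectors $\p$ and $\q$. Put
\begin{align*}
\wt\nu=\sqrt{\nu^2+\eta k},\qquad\zeta=\|\p\|\,\|\q\|\,e/\wt\nu,\qquad z(X)=(X-H,-\wt\nu).
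\end{align*}
By Proposition \ref{prop:fd} and (\ref{eq:normal}), condition (\ref{eq:label}) holds with $\kappa=9/(\eps\eta)^2$. Moreover,
\begin{gather}
\ip a{z(X)}=\|\p\|\,\|\q\|\,(\bu^\top X\bv-y), \label{eq:lift}\\
\E\ip a{z(X)}^2=\cL(X),\qquad\|z(X)\|_2^2=\cL(X)+\eta k. \nonumber
\end{gather}
The coordinates of $G$ that are omitted from $W$ have norm $o_P(\sqrt M)$. So, uniformly in $X$,
\begin{align}
\ip G{z(X)}=\sqrt n\,\ip W{X-H}+o_P(\sqrt M)\,\|z(X)\|_2. \label{eq:GW}
\end{align}
The statements about $W$ below hold with probability $1-o(1)$. They are used only to establish deterministic properties of two cones.

\textbf{A test matrix.} Let $N=\lceil\sqrt{kn}\rceil$, so that $k\ll N\ll n$. Let $P$ be the average of the $N$ rank-one matrices formed from the leading pairs of unit singular vectors of $W$. Then $\|P\|_1=1$ and $\|P\|_2=N^{-1/2}$, and the quarter-circle law gives $\ip WP\ge2-o(1)$. Define
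\begin{align*}
X_*=X_0+\Big(\frac{\theta k-d_0}2+\frac{gk}{40}\Big)P .
\end{align*}
The added term has Frobenius norm $o(\sqrt k)$. By Lemma \ref{lem:spike}, both $\cL(X_*)^{1/2}$ and $\|z(X_*)\|_2$ equal $(\theta+\cO(\sqrt\eta))\sqrt k$. Since $\theta\le\sqrt{3/2}$ and $\eta$ is small, the lemma also gives
\begin{align}
\|X_*\|_1\le R+\frac{gk}{20},\qquad\ip W{X_*-H}\ge\Big(\theta+\frac g{20}-\cO(\eta)\Big)k\ge\Big(1+\frac g{30}\Big)\sqrt k\,\|z(X_*)\|_2 . \label{eq:test}
\end{align}

\textbf{Proof of (A1).} Let $K$ be the cone generated by the $z(X)$ with $\|X\|_1\le R+gk/20$ and $\|z(X)\|_2\le2\sqrt k$. It is closed and convex. By (\ref{eq:GW}) and (\ref{eq:test}), $D(K)\ge(1+g/40)M$ once $k$ and $n/k$ are large. Apply Theorem \ref{thm:gordon}(ii) with accuracy $(g/160)^2$. With probability at least $1-C(\eps)/M$, it gives a matrix $X$ with
\begin{align*}
\|X\|_1\le R+gk/20,\qquad\sum_i\ip{a_i}{z(X)}^2\le4(g/160)^2Mk .
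\end{align*}
With probability at least $1-2M\exp(-cn)$, all the products $\|\p_i\|\,\|\q_i\|$ are at least $n/2$. By (\ref{eq:lift}), the vector of residuals $y_i-\bu_i^\top X\bv_i$ then has norm at most $gk/(40\sqrt n)$.

Apply Theorem \ref{thm:alpt} to the vectors $n\bu_i\bv_i^\top\in\R^{n^2}$, whose marginals have bounded subexponential norm. On its event, the residuals are the measurements of a matrix $X'$ with $\|X'\|_2\le gk/(20\sqrt n)$, and hence $\|X'\|_1\le gk/20$. The matrix $X+X'$ is feasible and has the required trace norm. For $C_\eps$ large, the three failure probabilities sum to at most $1/(4n)$.

\textbf{Proof of (A2).} Consider the ball $\|X\|_1\le R+gk/10$. On it, the optimality of $X_0$ and Lemma \ref{lem:spike} give
\begin{align*}
\ip W{X-H}&\le\ip W{X_0-H}+\tfrac12\big(\cL(X)-\cL(X_0)\big)+\tau\big(R+gk/10-\|X_0\|_1\big)\\
&\le\frac{\cL(X)}2+\Big(\frac{1-(1-\theta)^2}2+\frac g5+\cO(\eta)\Big)k\;\le\;\frac{\cL(X)+k}2-\frac{gk}4 .
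\end{align*}
Consequently, the concave function
\begin{align*}
\Phi(X)=\ip W{X-H}-(1-g/8)\sqrt{k\,\cL(X)}+gk/8
\end{align*}
is nonpositive at all points of the ball with $\cL(X)=k$. By (\ref{eq:test}), $X_*$ lies in the ball and $\Phi(X_*)>0$. Also $(1-\theta)(\cL(X_*)-k)<0$, so every segment from $X_*$ to a point of $\cB$ meets $\{\cL=k\}$. By concavity, $\Phi\le0$ on $\cB$.

For a fixed $X\in\cB$ we have $\ip W{X-H}\ge0$ with probability at least $\frac12$. Thus $\Phi(X)\le0$ forces $\cL(X)\ge g^2k/64$. Let $K$ be the cone generated by $z(\cB)$. On $K$,
\begin{align*}
\E\ip az^2\ge(1-64\eta/g^2)\|z\|_2^2\ge(1-g/64)\|z\|_2^2 .
\end{align*}
Furthermore, $\Phi\le0$ and (\ref{eq:GW}) give $h_K(G)\le(1-g/8+o_P(1))\sqrt M$. By Gaussian concentration, $D(K)\le(1-g/8)M$ once $k$ and $n/k$ are large. Theorem \ref{thm:gordon}(i) with accuracy $g/8$, together with (\ref{eq:lift}), now gives \textbf{(A2)}.
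\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Since $\ell(x)\le\min(6,x^2)$, we have $\cN(\sigma)\le6r+(\|H-H_r\|_2^2+\nu^2)/\sigma^2$. This bounds $\sigma_{(1-\eps)k}$ and gives (\ref{eq:oracle}). For the second statement, note that
\begin{align*}
\cL(H_r)^{1/2}\le\cL(A_r)^{1/2}\le\|A-A_r\|_2+\cL(A)^{1/2},\qquad\|\wh H-A\|_2\le\cL(\wh H)^{1/2}+\cL(A)^{1/2}.
\end{align*}
Now apply (\ref{eq:oracle}) and Proposition \ref{prop:fd}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
We apply Theorem \ref{thm:gordon}(i) with $\zeta=0$ to a cone in $\R^{n\times n}\times\{0\}$ that contains every $\Delta$ with $\|H+\Delta\|_1\le\|H\|_1$. The two estimates of $D$ are those of \citet{OH} and \citet{CRPW}.

For a fixed $H$ with compact singular value decomposition $U\Sigma V^\top$, write $\Delta^\perp=(I-UU^\top)\Delta(I-VV^\top)$. Take $K=\{\Delta:\ip{UV^\top}\Delta+\|\Delta^\perp\|_1\le0\}$. On this cone, $\ip{G_1}\Delta\le\ip{G_1-G_1^\perp-\|G_1^\perp\|UV^\top}\Delta$. Hence
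\begin{align*}
D(K)\le r(2n-r)+r\big(4(n-r)+1\big)\le6nr .
\end{align*}
For the uniform statement, use $\|H+\Delta\|_1\ge\sum_j|s_j(H)-s_j(\Delta)|$. It shows that every relevant $\Delta$ satisfies $\sum_{j>r}s_j(\Delta)\le\sum_{j\le r}s_j(\Delta)$. So we may take $K=\{\Delta:\|\Delta\|_1\le2\sqrt r\|\Delta\|_2\}$, for which $D(K)\le4r\,\E\|G_1\|^2\le16nr+4n$.
\end{proof}

\section{Conclusion}

For $n\ll M\ll n^2$, the error of the trace norm estimator with spherical finite differences is determined by the equation $\cN(\sigma)=M/n$. Each singular value far above the level $\sigma$ uses up $6n$ differences. Singular values below that level act as noise, and so does the part of the finite difference that is not bilinear in the directions. We have not optimized $C_\eps$, and we do not give a formula for the error when $M$ is comparable to $n$ or to $n^2$.

\appendix
\section{Auxiliary Lemmas}

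\begin{proof}[Proof of Lemma \ref{lem:contract}]
Let $O$ be a Haar orthogonal matrix, and put $\Psi(A)=\E h(OA,0)$. This function is sublinear. It is constant on the orthogonal group, whose convex hull is the unit ball of the operator norm. Thus $\E h(W,0)=\E\Psi(W)\le\Psi(I)\,\E\|W\|$.

The matrix $|G_1|=(G_1^\top G_1)^{1/2}$ has mean $\beta I$ for some $\beta>0$. By Jensen's inequality,
\begin{align*}
\sqrt D\ge\E h(G)\ge\E h(G_1,0)=\E\Psi(|G_1|)\ge\beta\,\Psi(I).
\end{align*}
Since $\E\tr|G_1|^2=n^2$ and $\E\tr|G_1|^4=n^2(2n+1)$, H\"older's inequality gives $n^6\le(n\beta)^2n^2(2n+1)$. Hence $\beta^2\ge n/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:post}]
Given $\q$, the vector $\p$ has law $N(t\rho Y_1\q,\rho I)$, where $\rho=(1+t^2\|\q\|^2)^{-1}$. Therefore
\begin{align*}
\E\p\p^\top=(\E\rho)I+t^2Y_1\E[\rho^2\q\q^\top]Y_1^\top,
\end{align*}
and symmetrically for $\q$. So $m=\max(\|\E\p\p^\top\|,\|\E\q\q^\top\|)$ satisfies $m\le1+\gamma m$, which gives $m\le1+2\gamma\le2$. Also $\E\rho\ge1-t^2\E\|\q\|^2\ge1-2\gamma$. This proves the first claim.

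Let $v<\infty$ be the largest standard deviation of $\p^\top B\p$ or $\q^\top B\q$ over symmetric $B$ with $\|B\|_2=1$. For such a $B$,
\begin{align*}
\E\,\mathrm{Var}(\p^\top B\p\mid\q)\le2+4t^2\E\|BY_1\q\|^2\le2+8\gamma\le4 .
\end{align*}
The conditional mean is $\rho\,\tr B+\rho^2\q^\top B'\q$, where $B'=t^2Y_1^\top BY_1$ and $\|B'\|_2\le\gamma$. The variables $\rho$ and $\rho^2$ are Lipschitz functions of $\|\q\|^2$, so their standard deviations are at most $t^2\sqrt n\,v$ and $2t^2\sqrt n\,v$. Moreover $|\tr B|\le\sqrt n$ and $|\E\q^\top B'\q|\le2\gamma\sqrt n$. The conditional mean therefore has standard deviation at most $\gamma v+\gamma v+4\gamma^2v\le v/2$. The same holds with $\p$ and $\q$ exchanged. Hence $v\le2+v/2$, that is, $v\le4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
Let $\chi=\sum_l\chi_l$ be the decomposition of $\chi$ by Hermite degree. The part of $\chi_l(\xi\cos\alpha+\w\sin\alpha)$ of degree $j$ in $\xi$ has degree $l-j$ in $\w$, and its squared $L^2$ norm is
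\begin{align*}
\binom lj\cos^{2j}\!\alpha\,\sin^{2(l-j)}\!\alpha\;\E|\chi_l|^2 .
\end{align*}
For $j=l$ this part is $\chi_l(\xi)\cos^l\alpha$.

Let $\Delta_j(\xi,\w)$ be the part of $\chi(\xi\cos\alpha+\w\sin\alpha)-\chi(\xi)$ of degree $j$ in $\xi$. The Hermite components $E_j$ of $\exp(i\ip b\xi)$ satisfy $\sum_j(1+j)\E|E_j|^2=1+\|b\|^2$. By the Cauchy--Schwarz inequality, the supremum in the lemma is at most $\sum_j\E_\xi|\Delta_j|^2/(1+j)$. The expectation of this sum over $\w$ is
\begin{align*}
\sum_l\E|\chi_l|^2\bigg[\frac{(1-\cos^l\alpha)^2}{1+l}+\sum_{j<l}\frac1{1+j}\binom lj\cos^{2j}\!\alpha\,\sin^{2(l-j)}\!\alpha\bigg].
\end{align*}
The first term in the bracket is at most $1-\cos\alpha\le\tan^2\alpha$. Since $\frac1{1+j}\binom lj\le\binom l{j+1}$ for $j<l$, the binomial theorem bounds the second term by $\tan^2\alpha$. Finally, $\sum_l\E|\chi_l|^2\le1$.
\end{proof}

\end{document}
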